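# The Gaussian Is the Weakest Kernel for ProtoNN

Claude

*Autonomous unpublished manuscript*

## Abstract

ProtoNN classifies a point by projecting it and comparing it with a few learned prototypes through a Gaussian kernel. We ask how the choice of kernel affects the number of prototypes needed. Among radial kernels that are positive definite in every dimension and vanish at infinity, the Gaussian turns out to be the worst choice. Any such kernel that decays faster than polynomially, such as the Laplace or a Matérn kernel, reproduces every Gaussian model to any accuracy with the same number of prototypes. The remaining kernels lose at most a logarithmic factor. In the other direction, every non-Gaussian kernel solves some problems perfectly with a model of size $S$, while Gaussian models need $2^{\Omega(S)}$ prototypes to reach 51% accuracy on them. The lower bound allows arbitrary real projections, prototypes and scores. For closely spaced concentric spheres, we determine the exact exponent in the trade-off between accuracy and the number of Gaussian prototypes.

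## 1. Introduction

A classifier that runs on a microcontroller has only a few kilobytes for its parameters. ProtoNN (Gupta et al., 2017) meets this budget by learning a projection, a set of prototypes and their score vectors, all under sparsity constraints. One ingredient is not learned: the similarity function is fixed to be the Gaussian kernel. Its authors call this choice crucial, and motivate it by the kernel's popularity. On the device the kernel can be read from a table, so another profile would be just as easy to evaluate.

In this paper, we ask whether another kernel would need fewer prototypes. One would expect the answer to depend on the data, with each kernel best for some problems. For ProtoNN this is false. The Laplace kernel, for example, matches every Gaussian model prototype for prototype, and on some problems it needs exponentially fewer. Our proofs rest on three ideas:

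a) *Heights*: ProtoNN's prototypes need not lie in the subspace that contains the projected data. Lifting a prototype off this subspace changes the profile that the data see. The Gaussian is the only kernel that is merely rescaled. Lifting other kernels produces new profiles, including the Gaussian one.

b) *Zooming*: rank arguments give lower bounds for exact representation, but they do not tolerate errors. We shrink a hard configuration and rotate it at random. The errors of a Gaussian model then depend only on the norm of the point, so the model represents some other hard function exactly.

c) *Limits*: a sequence of Gaussian models with $m$ prototypes has, away from finitely many hyperplanes, subsequential limits whose translates span at most $m$ dimensions. This gives sharp bounds, and it separates the Gaussian even from a sum of two Gaussians.

Our results concern what models of a given size can represent. As in ProtoNN's training problem, size is the number of nonzero real parameters. We report no experiments.

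## 2. Related Works

Radial basis networks with a common width are universal approximators for a broad class of kernels (Park & Sandberg, 1991), so universality cannot distinguish between kernels. Earlier quantitative work falls into three groups.

The first group bounds the size of Gaussian and prototype classifiers from below. Bengio et al. (2005) count sign changes along a line, and treat parity when the centers lie on the cube. With free centers, counting sign changes gives only a linear bound for our distributions. Hansen & Podolskii (2015), Hajnal et al. (2022) and DiCicco et al. (2024) obtain exponential bounds from sign-rank, for exponential sums and nearest-neighbor rules. These are the results closest to ours. They require every point to be classified correctly; see Kamath et al. (2020) for the difficulty of extending such bounds to approximate classification. Our bounds hold at error close to $1/2$, for targets that are easy for the same architecture with another kernel.

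The second group shows that oscillating radial or inner-product functions are hard for shallow ridge networks (Eldan & Shamir, 2016; Daniely, 2017). Our hard distribution is in this spirit. Those results concern $L^2$ approximation, which places no constraint on a model that only has to get the sign right.

The third group studies limits of profiles. Shifted and rescaled tails converge to an exponential under classical conditions from extreme value theory (Balkema & de Haan, 1974). Flat kernels converge to polynomials (Driscoll & Fornberg, 2002). Rational functions with real poles approximate $e^{-u}$ at a geometric rate (Saff et al., 1976). Theorems 1(a) and 2 adapt the first two facts, and Theorem 1(b) extends the third to all the kernels we consider. Karvonen & Oates (2026) argue against the Gaussian kernel on different grounds. We know of no earlier result that identifies a weakest kernel for prototype models.

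## 3. Problem Formulation

We write a kernel as $\kappa(\|x-x'\|^2)$. The projection dimension is a free hyperparameter, so we consider continuous kernels that are positive definite in every dimension, with $\kappa(0)=1$ and $\kappa(\infty)=0$. We call them *admissible*. By Schoenberg (1938), these are exactly the functions

$$\kappa(u)=\int_{(0,\infty)} e^{-su}\,d\nu(s), \tag{1}$$

where $\nu$ is a probability measure. Its support in $(0,\infty)$ is the *spectrum* of $\kappa$. The kernel is Gaussian when the spectrum is one point. It is *light-tailed* if $u^c\kappa(u)\to0$ as $u\to\infty$ for every $c$.

The Laplace kernel $e^{-\sqrt u}$, the Matérn kernels and all finite mixtures of Gaussians are light-tailed. The Cauchy kernel $1/(1+u)$ is not. The Laplace, Matérn and Cauchy kernels have infinite spectrum.

**Models:** A *$\kappa$-model with $m$ prototypes* is the score function

$$f(x)=\sum_{j=1}^m z_j\,\kappa(\|Wx-b_j\|^2), \tag{2}$$

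where $W\in\mathbb R^{\hat d\times d}$, $B=[b_1,\dots,b_m]\in\mathbb R^{\hat d\times m}$ and $Z=[z_1,\dots,z_m]\in\mathbb R^{L\times m}$. The bandwidth is absorbed into $W$ and $B$. The *size* of the model is $\|W\|_0+\|B\|_0+\|Z\|_0$. ProtoNN minimizes the empirical squared loss of (2) with $\kappa(u)=e^{-u}$, under budgets $s_W,s_B,s_Z$ on these three counts.

**Binary prediction:** For $L=2$, the model predicts $+1$ if $f_1(x)>f_2(x)$ and $-1$ otherwise. For a Gaussian model, multiplying $f_1-f_2$ by $e^{\|Wx\|^2}$ gives an *$m$-term exponential sum*

$$F(x)=\sum_{j=1}^m c_je^{\langle v_j,x\rangle},\qquad v_j=2W^Tb_j. \tag{3}$$

The prediction is $+1$ exactly where $F>0$. Conversely, every such sum comes from a Gaussian model with $W=I$ and $b_j=v_j/2$. We prove our lower bounds for all sums (3), so they hold for every $\hat d$ and every sparsity budget.

## 4. Algorithm

We now describe how to change the kernel of a trained model. Let $g$ be the profile to be imitated and let $I\subseteq[0,\infty)$. A *$p$-stack for $g$ on $I$ with error $\varepsilon$* consists of numbers $\lambda>0$, $a_1,\dots,a_p\ge0$ and $c_1,\dots,c_p\in\mathbb R$ such that

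$$\sup_{u\in I}\Big|\sum_{i=1}^p c_i\,\kappa(a_i+\lambda u)-g(u)\Big|\le\varepsilon. \tag{4}$$

> **Algorithm 1** Change of kernel
>
> **Input:** a $g$-model $(W,B,Z)$ and a stack $(\lambda,a,c)$ for $g$.
>
> Let $W'$ be $\sqrt\lambda\,W$ with one zero row appended.
>
> **for** $j\le m$ and $i\le p$ **do** $\;b'_{ji}\leftarrow(\sqrt\lambda\,b_j,\sqrt{a_i})$, $\;z'_{ji}\leftarrow c_iz_j$.
>
> **Output:** the $\kappa$-model $(W',B',Z')$.

**Accuracy:** We have $\|W'x-b'_{ji}\|^2=a_i+\lambda\|Wx-b_j\|^2$. Hence the new score function satisfies

$$\|f'(x)-f(x)\|_1\le\varepsilon\sum_j\|z_j\|_1 \tag{5}$$

whenever all the numbers $\|Wx-b_j\|^2$ lie in $I$.

**Cost:** The output has $pm$ prototypes and one more projected coordinate. For $p=1$, all sparsity patterns are kept, and $B$ gains one constant row.

**Example:** For the Laplace kernel, lift every prototype to height $H$ and take $\lambda=2H$ and $c_1=e^H$. The resulting profile $\exp(H-\sqrt{H^2+2Hu})$ tends to $e^{-u}$ as $H\to\infty$.

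## 5. Analysis

We first show that every kernel can imitate the Gaussian cheaply. All theorems are proved in the Appendix.

**Theorem 1.** *Let $\kappa$ be admissible and let $v(a)=\kappa(a)\kappa''(a)/\kappa'(a)^2-1$. Consider stacks for $e^{-u}$ on $[0,\infty)$.*

*a) There are $1$-stacks with arbitrarily small error if and only if $\inf_{a>0}v(a)=0$. This holds for every light-tailed $\kappa$.*

*b) For every $\kappa$ and every $\varepsilon\in(0,1)$, there is a $p$-stack with error $\varepsilon$ and $p\le C_\kappa\log(2/\varepsilon)$.*

*c) The logarithm cannot be removed. A Cauchy model that is within $\varepsilon$ of $e^{-x^2}$ on $\mathbb R$ has $\Omega(\log(1/\varepsilon))$ prototypes.*

By (5), the imitation is uniform on all of $\mathbb R^d$, and its cost does not depend on $d$. Kernels with a rich spectrum can imitate much more.

**Theorem 2.** *Suppose the spectrum of $\kappa$ has at least $p$ points. Then every polynomial of degree less than $p$ has $p$-stacks with arbitrarily small error on every bounded interval $[0,U]$.*

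By Weierstrass' theorem, kernels with infinite spectrum therefore imitate one another over bounded distances, at a cost that does not depend on the dimension.

Next, we show that the Gaussian cannot imitate them. We use the following generative model $\mathcal D(d,t,\delta)$. Draw $i$ uniformly from $\{0,\dots,t\}$, draw $x$ uniformly from the sphere $\|x\|^2=1+i\delta$ in $\mathbb R^d$, and assign the label $(-1)^i$.

A polynomial of degree $t$ in $\|x\|^2$ fits these labels. So, by Theorem 2, **every kernel with infinite spectrum classifies $\mathcal D(d,t,\delta)$ perfectly with $t+1$ prototypes and size at most $d+2t+2$**, for every $\delta>0$.

Let $\mathrm{err}_m(\delta)$ be the infimum of the error on $\mathcal D(d,t,\delta)$ over Gaussian models with $m\geq1$ prototypes, and put

$$e_k=\frac{\lceil (t-k)/2\rceil}{t+1},\qquad\text{so that}\qquad e_{k-1}\ge\frac12-\frac{k}{2(t+1)}.$$

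**Theorem 3.** *Let $t\ge2$, $1\le k\le t$ and $0<\delta\le d^{-11t}$. If*

$$m<M_k:=\frac1{(t+1)^3}\left(\frac{k^2d}{242\,t^3}\right)^{k/2},$$

*then $\mathrm{err}_m(\delta)\ge e_{k-1}-d^{-t}$.*

For constant $t$, the spacing $\delta$ can be inverse polynomial, and the theorem separates a constant number of prototypes from any fixed power of $d$. For $t$ a small multiple of $d$, the separation is exponential and $\delta=2^{-O(d\log d)}$ suffices. If we let the spacing tend to zero, we can locate the threshold almost exactly.

**Theorem 4.** *Let $d\ge2$ and $1\le k\le t$.*

*a) If $m<\binom{d+k}{k}$, then $\liminf_{\delta\to0}\mathrm{err}_m(\delta)\ge e_{k-1}$.*

*b) If $m\ge2^k\binom{d+k}{k}$, then $\mathrm{err}_m(\delta)\le e_k$ for every $\delta>0$.*

Thus, for fixed $t$ and small $\delta$, perfect classification takes $\Theta(d^t)$ Gaussian prototypes. The gap is large even in the projection dimensions that ProtoNN uses. For 21 close spheres in $\mathbb R^{15}$, a Laplace model with 21 prototypes makes no errors. Three million Gaussian prototypes leave a limiting error of at least $2/7$ (take $k=10$).

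It remains to treat finite mixtures of Gaussians. Here the gap is unbounded already in the plane.

**Theorem 5.** *Let the spectrum of $\kappa$ have $r$ points, where $2\le r<\infty$. There is a $\kappa$-model on $\mathbb R^2$ with $2r$ prototypes that has the following property. For every $m$ and $\varepsilon>0$, it classifies perfectly some distribution on which every Gaussian model with $m$ prototypes has error at least $1/2-\varepsilon$.*

Together, these results answer our question.

**Corollary 1.** *Let $\kappa$ be admissible and not Gaussian.*

*a) Suppose $\kappa$ is light-tailed. On every data set, the infimum of ProtoNN's objective with kernel $\kappa$ and hyperparameters $(\hat d+1,m,s_W,s_B+m,s_Z)$ is at most its infimum with the Gaussian kernel and hyperparameters $(\hat d,m,s_W,s_B,s_Z)$.*

*b) For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all large $S$. Some distribution is classified perfectly by a $\kappa$-model of size at most $S$, while every Gaussian model with at most $2^{cS}$ prototypes has error at least $1/2-\varepsilon$ on it.*

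*Proof.* Part (a) follows from Theorem 1(a) and (5). For finite spectrum, part (b) is Theorem 5. Otherwise, apply Theorem 3 with $d=\lfloor S/2\rfloor$, $t=\lfloor\varepsilon^2d/1000\rfloor$ and $k=\lceil\varepsilon t\rceil$. Then $M_k\ge2^{\varepsilon t}/(t+1)^3$, and the error is at least $1/2-\varepsilon/2-o(1)$. ∎

**Remark 1.** *Our non-Gaussian models can have large scores that nearly cancel. We do not claim that gradient descent finds them, or that they survive rounding to one byte. The exponential bound at constant error also uses exponentially close spheres. We do not know whether it holds with inverse polynomial spacing.*

## 6. Appendix: Proofs

### 6.1. Proof of Theorem 1

**Part (a).** Fix $a>0$ and put $\lambda(a)=-\kappa(a)/\kappa'(a)>0$. Draw $s$ from the probability measure $e^{-as}d\nu(s)/\kappa(a)$, and let $X=\lambda(a)s$. Then $\mathbb EX=1$, $\operatorname{Var}X=v(a)$ and

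$$\kappa(a+\lambda(a)u)/\kappa(a)=\mathbb Ee^{-uX}.$$

For all $u\ge0$ we have $|e^{-uX}-e^{-u}|\le2|X-1|$. This is trivial for $X<1/2$. For $X\ge1/2$ it follows from the mean value theorem and $ue^{-u/2}\le1$. We thus have a $1$-stack with error $2\sqrt{v(a)}$.

Conversely, suppose that $g_n(u)=c_n\kappa(a_n+\lambda_nu)$ tends uniformly to $e^{-u}$. By (1), $g_n$ is analytic on $\operatorname{Re}u>0$ and bounded there by $|g_n(0)|$. By Vitali's theorem, its derivatives at $u=1$ converge. Hence $v(a_n+\lambda_n)=g_n(1)g_n''(1)/g_n'(1)^2-1\to0$.

Finally, suppose that $v\ge c>0$. Since $\lambda'=v$, we get $\lambda(a)\ge ca$, that is, $-(\log\kappa)'(a)\le1/(ca)$. So $\kappa(a)\ge\kappa(1)a^{-1/c}$ for $a\ge1$, and $\kappa$ is not light-tailed.

**Part (b).** By part (a), we may assume that the spectrum is infinite. Pick a point $s_*$ of the spectrum and put $a=(\log2)/s_*$. Let $\nu'$ be the image of $\nu$ under $y=e^{-as}$. It is a measure on $(0,1)$ whose support contains $1/2$, and

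$$\kappa(ai+a\tau)=\int y^{i+\tau}d\nu'(y).$$

It suffices to find a polynomial $P$ of degree $O_\kappa(\log(2/\varepsilon))$ and a point $y_0\in(0,1)$ such that

$$\Big|\int P(y)\,y^\tau d\nu'(y)-y_0^\tau\Big|\le\varepsilon\quad\text{for all }\tau\ge0. \tag{6}$$

Indeed, the coefficients of $P$ then form a stack with $a_i=ai$ and $\lambda=a/\log(1/y_0)$.

Let $J=[1/4,3/4]$, $w(y)=4y(1-y)$ and $\beta=\nu'([3/8,5/8])>0$. Let $\sigma$ be the probability measure proportional to $w^{8n}\nu'$. We have $w\le3/4$ off $J$ and $w\ge15/16$ on $[3/8,5/8]$. Therefore

$$\sigma(J^c)\le(4/5)^{8n}/\beta\le4^{-n}/\beta.$$

For every $\tau\ge0$, the function $y^\tau$ is analytic and bounded by $1$ on the disc $|y-1/2|<1/2$. Let $Q_\tau$ be its Taylor polynomial of degree $n-1$ at $1/2$. By Cauchy's estimate, $|y^\tau-Q_\tau(y)|$ is at most $2^{1-n}$ on $J$ and at most $n+1$ on $(0,1)$. Hence

$$\|y^\tau-Q_\tau\|_{L^2(\sigma)}\le2^{-n}\big(2+(n+1)\beta^{-1/2}\big).$$

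The polynomials of degree less than $n$ form an $n$-dimensional subspace of $L^2(\sigma)$. Let $K$ be its reproducing kernel, so that $\int K(y,y)\,d\sigma=n$. For large $n$ we have $\sigma(J)\ge1/2$, so some $y_0\in J$ satisfies $\|K(y_0,\cdot)\|_{L^2(\sigma)}^2=K(y_0,y_0)\le2n$. Since $K$ reproduces $Q_\tau$, the Cauchy–Schwarz inequality gives

$$\Big|\int K(y_0,y)\,y^\tau d\sigma-y_0^\tau\Big|\le\sqrt{2n}\,\|y^\tau-Q_\tau\|_{L^2(\sigma)}+2^{1-n}=O_\kappa(n^{3/2}2^{-n}).$$

For $n=O_\kappa(\log(2/\varepsilon))$ this is (6), with $P$ a multiple of $K(y_0,\cdot)w^{8n}$. Its degree is less than $17n$.

**Part (c).** A Cauchy model on $\mathbb R$ with $m$ prototypes is a rational function of degree at most $2m$. Its even part is a rational function of degree at most $2m$ in $u=x^2$, and it is within $\varepsilon$ of $e^{-u}$ on $[0,\infty)$. Newman (1974) proved that a rational function of degree at most $n$ has uniform distance at least $c^{n+1}$ from $e^{-u}$ on $[0,\infty)$, for an absolute constant $c>0$. The claim follows. ∎

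### 6.2. Proof of Theorem 2

The functions $\kappa^{(j)}(a)=\int(-s)^je^{-as}d\nu(s)$, $0\le j<p$, are linearly independent on $(0,\infty)$. Otherwise, by uniqueness of the Laplace transform, a nonzero polynomial of degree less than $p$ would vanish on the spectrum. So there are $a_1,\dots,a_p>0$ for which the matrix $[\kappa^{(j)}(a_i)]$ is invertible.

Let $P$ be the given polynomial. For $\lambda\in(0,1]$, solve

$$\sum_ic_i\kappa^{(j)}(a_i)=\lambda^{-j}P^{(j)}(0),\qquad0\le j<p.$$

Then $c_i=O(\lambda^{1-p})$. By Taylor's theorem, $\sum_ic_i\kappa(a_i+\lambda u)=P(u)+O(\lambda^{1-p}\lambda^p)$ uniformly on $[0,U]$. Let $\lambda\to0$. ∎

### 6.3. Proof of Theorem 3

Every ray from the origin meets the $t+1$ spheres, and so gives a sequence of $t+1$ predictions. Suppose this sequence has fewer than $k$ changes. Then at least $t-k+1$ adjacent pairs receive equal predictions. Each such pair contains an error, and each error lies in at most two pairs. Therefore

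$$\text{a ray with fewer than }k\text{ changes has error rate at least }e_{k-1}. \tag{7}$$

We will show that most rays have fewer than $k$ changes. The first lemma says that predictions are stable under small rotations. It uses Wronskians in the manner of Koiran et al. (2015).

**Lemma 1.** *Let $F$ be an $m$-term exponential sum. Let $x,x'$ have equal norms and make an angle $\alpha\le\pi/2$. For a uniformly random orthogonal matrix $R$, the predictions at $Rx$ and $Rx'$ differ with probability at most $\alpha m^4/(2\pi)$.*

*Proof.* On a circle centered at the origin, $F$ is a combination of functions $\phi_j(\theta)=\exp(\beta_j\cos\theta+\gamma_j\sin\theta)$. After discarding redundant ones, we may assume that they are linearly independent.

The Wronskian of $\phi_1,\dots,\phi_l$ equals $\phi_1\cdots\phi_l$ times a trigonometric polynomial of degree at most $l(l-1)/2$. It is not identically zero, because the functions are analytic and independent. So it has at most $l(l-1)$ zeros on the circle. The zeros of all these Wronskians, together with $\theta=0$, are at most $m^3$ points. They cut the circle into at most $m^3$ open arcs.

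On an interval where no initial Wronskian vanishes, a nonzero combination of $m$ functions has at most $m-1$ zeros (Pólya, 1922). Hence $F$ either vanishes on the whole circle or has at most $m^4$ zeros on it.

Condition on the centered circle through $Rx$ and $Rx'$. The two points bound a uniformly placed arc of angle $\alpha$. If $F$ vanishes on the circle, the predictions agree. Otherwise, they can differ only if the closed arc contains one of the at most $m^4$ zeros. ∎

Next we build the hard configuration. Let $N$ be a power of two. Let $\mathcal A\subset\mathbb R^N$ consist of the standard basis vectors and their negatives. Let $\mathcal B\subset\mathbb R^N$ consist of the columns of an $N\times N$ Hadamard matrix and their negatives. All inner products between $\mathcal A$ and $\mathcal B$ are $\pm1$. For $\xi\in\mathcal A^t$ and $\zeta\in\mathcal B^t$, let $i(\xi,\zeta)$ be the number of blocks $l$ with $\langle\xi_l,\zeta_l\rangle=1$. Then

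$$\|\xi+\zeta\|^2=(N-1)t+4\,i(\xi,\zeta). \tag{8}$$

The second lemma is a version of the smooth pattern matrix argument of Sherstov (2011) and Razborov & Sherstov (2010).

**Lemma 2.** *Let $D:\{0,\dots,t\}\to\{\pm1\}$ have exactly $k\ge1$ changes. Every real matrix with sign pattern $[D(i(\xi,\zeta))]_{\xi,\zeta}$ has rank at least $(t+1)^{-3}\big(k\sqrt N/(11t)\big)^k$.*

*Proof.* We use the following theorem (Forster, 2002; Forster et al., 2001). If a real $n\times n$ matrix $M$ has no zero entries, then every matrix with the same signs has rank at least $n\min_{i,j}|M_{ij}|/\|M\|$. Here $\|M\|$ is the spectral norm.

Let $J=\{j: D(j)\ne D(j+1)\}$ and

$$Q(i)=\pm\prod_{0\le j<t,\ j\notin J}\big(i-j-\tfrac12\big).$$

With the right choice of sign, $(-1)^iQ(i)$ has sign $D(i)$ for every $i$. For $\omega\in\{\pm1\}^t$ with $i$ positive entries, put $g(\omega)=(-1)^iQ(i)$. This is the full parity times a polynomial of degree $t-k$. So its Fourier coefficients $\hat g(T)$ vanish for $|T|<k$. Define

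$$M_{\xi\zeta}=g(\langle\xi_1,\zeta_1\rangle,\dots,\langle\xi_t,\zeta_t\rangle).$$

Let $G$ be the $2N\times2N$ matrix of inner products between $\mathcal A$ and $\mathcal B$. It has norm $2\sqrt N$, and its row and column sums are zero. We have $M=\sum_T\hat g(T)G_T$, where $G_T$ is the tensor product with $G$ in the positions of $T$ and the all-ones matrix elsewhere. Different matrices $G_T$ have orthogonal row spaces and orthogonal column spaces. Hence

$$\|M\|=\max_T|\hat g(T)|\,(2N)^tN^{-|T|/2}\le(2N)^tN^{-k/2}\,\mathbb E|g|.$$

The rank is therefore at least $N^{k/2}\min|g|/\mathbb E|g|$.

To estimate this ratio, let $\pi_i=\prod_{l=1}^i(l-\frac12)$. Since $1-\frac1{2l}\ge\frac l{l+1}$, we have $i!/(i+1)\le\pi_i\le i!$. Also,

$$|Q(i)|=\frac{\pi_i\,\pi_{t-i}}{\prod_{j\in J}|i-j-\frac12|}.$$

In the denominator, every factor is at most $t$, and the $l$-th smallest is at least $l/4$. So the denominator lies between $k!/4^k\ge(k/11)^k$ and $t^k$. It follows that

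$$\min|g|\ge\frac{2^{-t}\,t!}{(t+1)^2\,t^k},\qquad \mathbb E|g|=2^{-t}\sum_i\binom ti|Q(i)|\le2^{-t}\,t!\,(t+1)(11/k)^k.$$

Dividing gives the claim. ∎

We now prove the theorem. Since $1\le m<M_k$, we have $k^2d/(242t^3)>1$. In particular, $d>242t$, and $M_{k'}\ge M_k$ for all $k'\ge k$. Also, $m\le d^{t/2}$.

Let $N$ be the largest power of two with $Nt+1\le d$. Then $d/(2t)\le N\le d/2$. For $\xi\in\mathcal A^t$ and $\zeta\in\mathcal B^t$, define

$$x_{\xi\zeta}=\Big(\sqrt{1-\delta(N-1)t/4},\ \tfrac{\sqrt\delta}2(\xi+\zeta),\ 0,\dots,0\Big)\in\mathbb R^d.$$

By (8), $\|x_{\xi\zeta}\|^2=1+i(\xi,\zeta)\delta$. Let $q=(1,0,\dots,0)$. The angle between $x_{\xi\zeta}$ and $q$ is acute and has sine at most $\sqrt{\delta d}$. So it is at most $\frac\pi2\sqrt{\delta d}$.

Fix an $m$-term sum $F$, and let $R$ be a uniformly random orthogonal matrix. Let $D_R(i)$ be the prediction at $\sqrt{1+i\delta}\,Rq$. Call $R$ *aligned* if the prediction at $Rx_{\xi\zeta}$ equals $D_R(i(\xi,\zeta))$ for all $\xi$ and $\zeta$. By Lemma 1 and a union bound,

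$$\Pr[R\text{ is not aligned}]\le(2N)^{2t}m^4\sqrt{\delta d}\le d^{\,4t+1/2-11t/2}\le d^{-t}.$$

Let $R$ be aligned. The point $Rx_{\xi\zeta}$ is a function of $\xi$ plus a function of $\zeta$. So each exponential in $F$ contributes rank at most one to the matrix $[F(Rx_{\xi\zeta})]$. Decrease the coefficient $c_1$ slightly, so that zero entries become negative and the other signs are kept. We obtain a matrix of rank at most $m$ with sign pattern $[D_R(i(\xi,\zeta))]$.

If $D_R$ had $k'\ge k$ changes, Lemma 2 and $N\ge d/(2t)$ would give $m\ge M_{k'}\ge M_k$. So $D_R$ has fewer than $k$ changes. Since $Rq$ is uniform on the unit sphere, (7) shows that the error of $F$ is at least $e_{k-1}(1-d^{-t})\ge e_{k-1}-d^{-t}$. ∎

### 6.4. Proof of Theorem 4

An *exponential polynomial* is a finite sum $\sum_jP_j(x)e^{\langle w_j,x\rangle}$ with real polynomials $P_j$ and real vectors $w_j$. That exponential sums degenerate to such functions is classical in one variable (Braess, 1986). We need a multivariate version that allows unbounded frequencies.

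**Lemma 3.** *Every sequence $F_n$ of nonzero $m$-term exponential sums has a subsequence with the following property. There are finitely many hyperplanes, and finitely many nonzero exponential polynomials $h_C$, such that:*

*a) the translates of each $h_C$ span a space of dimension at most $m$;*

*b) every point off the hyperplanes has a neighborhood on which $e^{-\ell_n}F_n\to h_C$ uniformly, together with each derivative, for some $C$ and some real affine functions $\ell_n$.*

*Proof.* We pass to subsequences freely. We may assume that the frequencies $v_{jn}$ of $F_n$ are distinct, that their coefficients are nonzero, and that their number does not depend on $n$. We may also assume that each difference $v_{jn}-v_{j'n}$ either converges or tends to infinity in norm. Convergence is an equivalence relation on the indices.

For each class $C$, let $v_{Cn}$ be the frequency of a fixed member. Write the part of $F_n$ indexed by $C$ as $e^{\ell_{Cn}}h_{Cn}$, where $\ell_{Cn}$ is affine with gradient $v_{Cn}$. The frequencies $w_{jn}=v_{jn}-v_{Cn}$ of $h_{Cn}$ converge, and

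$$\prod_{j\in C}\big(\partial_l-(w_{jn})_l\big)\,h_{Cn}=0,\qquad l=1,\dots,d.$$

These equations determine all derivatives of $h_{Cn}$ at $0$ from those with multi-index in $\{0,\dots,|C|-1\}^d$. Choose the constant term of $\ell_{Cn}$ so that the largest of these initial derivatives has absolute value $1$, and assume that they converge.

The equations have convergent coefficients. By induction, every $\partial^\alpha h_{Cn}(0)$ converges and is bounded in absolute value by $A^{|\alpha|}$, with $A$ independent of $n$. Hence $h_{Cn}$ converges on compact sets, with all derivatives, to a nonzero function $h_C$. This function satisfies the limiting equations, so it is an exponential polynomial. Every matrix $[h_{Cn}(x_i+y_j)]$ has rank at most $m$, and this property passes to the limit. This proves (a).

For $C\ne C'$, the function $(\ell_{Cn}-\ell_{C'n})/\|v_{Cn}-v_{C'n}\|$ has a unit gradient. We may assume that it converges locally uniformly, either to a nonconstant affine function or to $\pm\infty$. Take the zero sets of the affine limits as the hyperplanes.

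At a point off these hyperplanes, the values $\ell_{Cn}$ are eventually in a fixed strict order. Let $C$ be the largest class in this order. For some $\eta>0$ and all large $n$, we have on a neighborhood of the point

$$\ell_{C'n}-\ell_{Cn}\le-\eta\,\|v_{Cn}-v_{C'n}\|\qquad(C'\ne C).$$

Differentiating $e^{\ell_{C'n}-\ell_{Cn}}h_{C'n}$ introduces only polynomial factors in $\|v_{Cn}-v_{C'n}\|$. So these terms tend to zero with all derivatives, which proves (b). ∎

The next lemma is an instance of the method of partial derivatives (Nisan & Wigderson, 1997).

**Lemma 4.** *Let $d\ge2$ and let $h$ be a nonzero exponential polynomial. Suppose that $\rho\mapsto h(\rho q)$ vanishes to order at least $k$ at $\rho=1$, for a set of unit vectors $q$ of positive measure. Then the translates of $h$ span at least $\binom{d+k}k$ dimensions.*

*Proof.* By analyticity, the vanishing holds for every unit vector $q$. Let $k'\ge k$ be the least order that occurs. It occurs on a nonempty open subset $U$ of the sphere. Near the sphere, $h(x)=(\|x\|-1)^{k'}g(x)$, where $g$ is smooth and nonzero on $U$. So for $q\in U$,

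$$h(q+y)=g(q)\langle q,y\rangle^{k'}+\text{terms of higher order in }y.$$

Let $V$ be the span of the translates of $h$. It is finite-dimensional, so it is closed under differentiation. Differentiating in the direction $q$ shows that $\langle q,y\rangle^j$ is the lowest-order term of an element of $V$, for every $j\le k'$ and $q\in U$.

For fixed $j$, these powers span all homogeneous polynomials of degree $j$. Indeed, a linear functional that kills them defines a homogeneous polynomial in $q$ that vanishes on the open cone over $U$. Filtering $V$ by the order of vanishing at $0$ now gives

$$\dim V\ge\sum_{j\le k}\binom{d+j-1}j=\binom{d+k}k.\qquad∎$$

**Part (a).** Take $\delta_n\to0$ and $m$-term sums $F_n$ whose errors tend to the lower limit. We may assume that $F_n\ne0$, since the constant $-1$ makes the same predictions as $0$. Apply Lemma 3.

Almost every unit vector $q$ lies off the hyperplanes. For such $q$, the functions $\psi_n(\rho)=(e^{-\ell_n}F_n)(\rho q)$ converge near $\rho=1$, with all derivatives, to $\psi(\rho)=h_C(\rho q)$. Since $m<\binom{d+k}k$, Lemma 4 shows that for almost every $q$, the function $\psi$ vanishes to order less than $k$ at $1$.

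Fix such a $q$, and suppose that its ray has at least $k$ changes for infinitely many $n$. Then $\psi_n$ is alternately positive and nonpositive at $k+1$ points of $[1,\sqrt{1+t\delta_n}]$. For each $j<k$, the $j$-th divided differences on two successive windows of $j+1$ of these points have opposite weak signs. So $\psi_n^{(j)}$ vanishes somewhere in that interval. In the limit, $\psi^{(j)}(1)=0$ for all $j<k$, a contradiction.

Thus almost every ray eventually has fewer than $k$ changes. Fatou's lemma and (7) give the claim.

**Part (b).** Let $P(u)=\prod_{j=0}^{k-1}\big(1+(j+\frac12)\delta-u\big)$. The sign of $P(\|x\|^2)$ is correct on the first $k+1$ spheres and constant from sphere $k$ onward. So its error is $e_k$. As $\eta\to0$,

$$P\Big(\eta^{-2}\sum_{l=1}^d(e^{\eta x_l}+e^{-\eta x_l}-2)\Big)\to P(\|x\|^2)$$

uniformly on the spheres. For small $\eta$, both sides therefore make the same predictions there. The left side is an exponential sum with frequencies $\eta v$, where $v\in\mathbb Z^d$ and $\|v\|_1\le k$. There are at most $2^k\binom{d+k}k$ such vectors. ∎

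### 6.5. Proof of Theorem 5

Let $s_1<\dots<s_r$ be the spectrum. By the Vandermonde determinant, the functions $\kappa(i+u)$, $0\le i<r$, span the functions $e^{-s_1u},\dots,e^{-s_ru}$. So $r$ prototypes above one location produce any combination of these profiles exactly.

Write points of the plane as $\xi=(x,y)$. Let $\lambda=1/(s_2-s_1)$ and $b=(0,1/(2s_1\sqrt\lambda))$. Then

$$e^{s_1\|b\|^2}e^{-s_1\|\sqrt\lambda\xi-b\|^2}-e^{-s_1\|\sqrt\lambda\xi\|^2}-e^{-s_2\|\sqrt\lambda\xi\|^2}=e^{-s_1\lambda\|\xi\|^2}\big(e^y-1-e^{-x^2-y^2}\big).$$

The left side uses two locations, so it is a $\kappa$-model with $2r$ prototypes. It is positive exactly above the curve $y=\varphi(x)$ defined by

$$e^{\varphi^2}(e^\varphi-1)=e^{-x^2}.$$

By the implicit function theorem, $\varphi$ is analytic on $\mathbb R$. It satisfies $0<\varphi(x)\le e^{-x^2}$.

We claim that no nonzero exponential polynomial $h$ vanishes identically on this curve. Let $k$ be the least integer for which $g(x)=\partial_y^kh(x,0)$ is not identically zero. The frequencies are real, so there is $A$ such that for all large $x$ we have $|g(x)|\ge e^{-Ax}$ and $\sup_{0\le y\le1}|\partial_y^{k+1}h(x,y)|\le e^{Ax}$. By Taylor's theorem,

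$$h(x,\varphi(x))=\varphi(x)^k\Big(\frac{g(x)}{k!}+O(e^{Ax-x^2})\Big),$$

which is nonzero for large $x$. This proves the claim. By analyticity, $h(x,\varphi(x))$ has finitely many zeros in $[0,1]$. The same holds for every nonzero affine function $h$, as a special case.

Now draw $x$ uniformly from $[0,1]$, draw a uniform label $\chi\in\{\pm1\}$, and output the point $(x,\varphi(x)+\chi\delta)$. The $\kappa$-model classifies this distribution perfectly for every $\delta>0$.

Suppose that the theorem fails for some $m$ and $\varepsilon$. Then there are $\delta_n\to0$ and nonzero $m$-term sums $F_n$ with error less than $1/2-\varepsilon$. Apply Lemma 3. For all but finitely many $x\in[0,1]$, the point $(x,\varphi(x))$ lies off the exceptional lines, and no $h_C$ vanishes there. For each such $x$, the sum $F_n$ eventually has constant sign on a fixed neighborhood of the point. So it misclassifies exactly one of the two points $(x,\varphi(x)\pm\delta_n)$. By dominated convergence, the error tends to $1/2$, a contradiction. ∎
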